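# Q-Learning Can Amplify Random Exploration: Bounds for Selection of Auxiliary Objectives in Random Local Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Random Local Search on OneMax of length $N$, where ε-greedy Q-learning chooses between the target objective and the obstructive ZeroMax objective. The known lower bound comes from an ideal agent which errs only when it explores. That agent needs $e^{\Theta(\varepsilon N)}$ steps, up to polynomial factors. We show that the real agent can be far slower. For sufficiently small ε of order at least $\log N/N^2$, and for a learning rate and a discount factor in an explicit ε-dependent range close to one, the expected running time is at least $\varepsilon^4\exp(\Omega(N\sqrt{\varepsilon\log(1/\varepsilon)}))$. Hence every $\varepsilon=\omega(\log N/N^2)$ gives superpolynomial expected time for some learning parameters. Conversely, if $\varepsilon\le c/(N^2\log N)$ for a small constant $c$, the expected time is $O(N\log N)$ for all learning parameters. The largest exploration rate that is safe for all parameters is therefore $N^{-2}$, up to a logarithmic factor.**

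## I. Introduction

This paper examines how much harm random exploration can do when reinforcement learning selects the objectives of an evolutionary algorithm. We first recall the method and the related results, and then compare our bounds with the known ones. The remaining sections contain the proofs and a discussion.

### A. The EA+RL Method

In the EA+RL method [1], a learning agent decides in each iteration which objective is used for selection. It is rewarded by the change of the target objective. A basic test is whether the agent learns to ignore ZeroMax while OneMax is optimized. Random Local Search (RLS) with greedy Q-learning passes this test in time $\Theta(N\log N)$ [2].

Later work treated greedy agents for the (1+1) EA [3] and for Jump functions [4], [5]. A greedy agent started from a zero table has at most one positive Q-value in each state [5, Lemma 4]. Exploration destroys this property, and our lower bound exploits the consequences.

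### B. Related Lower Bounds

Exponential lower bounds for Q-learning are classical in problems where the agent sees no useful reward for a long time [6], [7, Appendix A]. In our benchmark every improvement is rewarded at once, and the greedy agent is efficient. It is also well known that Q-learning overestimates action values [8], [9]. Our proof quantifies an effect of this kind and shows that it can multiply from one state to the next.

### C. Motivation and Comparison with Earlier Results

The closest work is that of Buzdalov and Buzdalova [10]. They proved that no agent which selects ZeroMax with probability at least $\varepsilon/2$ beats the ideal agent, which selects it with exactly this probability. They deduced exponential running time for constant ε. They also asked whether some rate $\varepsilon(N)$ makes the ε-greedy algorithm polynomial, noting that their proof stops working at $\varepsilon=O(1/N)$.

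We know of no stronger lower bound for this algorithm. No argument which uses only the minimum probability of selecting ZeroMax can give one, because the ideal agent attains the bound. We therefore analyze the Q-values themselves.

For suitable learning parameters, we raise the exponent from $\varepsilon N$ to $N\sqrt{\varepsilon\log(1/\varepsilon)}$. For example, at $\varepsilon=128\ln N/N$ the ideal agent is polynomial, while Q-learning with these parameters needs $2^{\Omega(\sqrt N\log N)}$ steps with probability $1-o(1)$. An upper bound valid for all parameters then answers the question of [10], in the worst case over the parameters, up to logarithmic factors.

## II. Benchmark Problem and Algorithm

### A. Objectives

Individuals are bit strings of length $N\ge2$. The target $f_1$ (OneMax) counts the ones, and the obstructive objective $f_0$ (ZeroMax) counts the zeros. The *state* $s$ is the value of $f_1$ on the current individual.

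### B. RLS Controlled by Q-Learning

We use the algorithm of [10], with ties broken by a fair coin. The learning rate $\alpha\in(0,1)$, the discount factor $\gamma\in(0,1)$ and the exploration rate $\varepsilon\in[0,1]$ are fixed during a run, but may depend on $N$.

**Algorithm 1.** Start with the all-zeros string and $Q\equiv0$. Repeat while $s<N$:

1. Call the objective $f$ with the larger $Q(s,f)$ *preferred*.
2. With probability ε use a uniformly random objective. Otherwise use the preferred one.
3. Flip a uniformly random bit, and keep the result if the used objective $f$ does not decrease. Let $s'$ be the new state.
4. Set $Q(s,f)\leftarrow(1-\alpha)Q(s,f)+\alpha\,(s'-s+\gamma\max_jQ(s',f_j))$.

The running time $T$ is the number of steps. A step which does not use the preferred objective is a *deviation*. Deviations occur independently with probability $\delta=\varepsilon/2$. We write
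$$\theta=1-\gamma,\quad a_s=Q(s,f_1),\quad b_s=Q(s,f_0),\quad V_s=\max(a_s,b_s).$$
When $s$ is clear, $d=N-s$ and $p=d/N$. A step in state $s$ has one of four types.

| Type | Objective | Flipped bit | New state | Update |
|---|---|---|---|---|
| U | $f_1$ | 0 | $s+1$ | $a_s\leftarrow(1-\alpha)a_s+\alpha(1+\gamma V_{s+1})$ |
| F | $f_1$ | 1 | $s$ | $a_s\leftarrow(1-\alpha)a_s+\alpha\gamma V_s$ |
| D | $f_0$ | 1 | $s-1$ | $b_s\leftarrow(1-\alpha)b_s+\alpha(-1+\gamma V_{s-1})$ |
| S | $f_0$ | 0 | $s$ | $b_s\leftarrow(1-\alpha)b_s+\alpha\gamma V_s$ |

By induction, $a_s\ge0$, $b_s\ge-1$ and $V_s\le1/\theta$. All constants hidden in asymptotic notation are absolute.

## III. Running Time Analysis

### A. The Ideal Agent

For the ideal agent, the expected time $Z(i)$ to pass from $i$ to $i+1$ satisfies [10]
$$Z(i)=\frac{N+\delta iZ(i-1)}{(1-\delta)(N-i)}.$$
By induction, $Z$ is increasing. If the chain is not stopped at $N$, its stationary distribution is $\mathrm{Bin}(N,1-\delta)$. The mean return time to $N$ is thus $(1-\delta)^{-N}=1+\delta Z(N-1)$, which gives $Z(N-1)=\sum_{j=1}^N(1-\delta)^{-j}$. Hence
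$$(1-\delta)^{-N}\le E[T_{\rm ideal}]\le N^2(1-\delta)^{-N}.\tag{1}$$
So the ideal agent is polynomial whenever $\varepsilon=O(\log N/N)$.

Theorem 1 of [10] is stated with the base $1+1/(1-\delta)$. Its proof raises this number only to a power of about $\delta N/2$, and (1) gives the correct base.

### B. A Lower Bound for the Learning Agent

Put $L=\ln(1/\varepsilon)$ and $\kappa=10^{-5}$.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\alpha\ge\gamma$, and let*
$$\max(\varepsilon^{3/4},\,1/N)\le 1-\gamma\le\kappa\sqrt{\varepsilon/L}.\tag{2}$$
*Then $T\ge2^{\kappa N\sqrt{\varepsilon L}}$ with probability at least $\varepsilon^4$. If also $\varepsilon N\ge128L$, this probability is $1-O(1/(\varepsilon N))$.*

The mechanism is as follows. A U step makes $a_s$ large, and an early D step freezes this value. The value is copied to $a_{s-1}$, and from there to $b_s$. While RLS waits for a zero bit, $a_s$ decays and $f_0$ becomes preferred. The entries $b_s$ and $a_{s-1}$ now keep each other high, so many round trips between $s$ and $s-1$ are needed to correct the error. These trips expose state $s-1$ to the same accident.

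We first show that errors persist, then describe what triggers them, and finally prove that the number of visits doubles from state to state. Throughout this subsection the hypotheses of Theorem 1 hold and $\varepsilon_0$ is sufficiently small.

Since $\varepsilon>0$, the run is almost surely finite. Let $u_s$ be the total number of U steps in state $s$. Then $u_{N-1}=1$, and exactly $u_{s-1}-1$ steps of type D are made in state $s\ge1$.

**Lemma 2.** *Fix a state $s$, and let $x_i$ be the value of $a_s$ just after the $i$-th U step in $s$.*

1. *We have $x_i\ge\gamma$ and $x_{i+1}\ge\gamma^4x_i$.*
2. *Suppose a D step is made in $s$ while $a_s\ge v$. At every moment after the next D step in $s$, we have $1+b_s\ge\gamma^{4z}(1+v)$. Here $z$ counts the $f_0$-steps in $s$ from the first of these two D steps on.*

*Proof:* Clearly $x_i\ge\alpha\ge\gamma$. For every $j$, a U step in $j-1$ leaves $a_{j-1}\ge\gamma^2(1+V_j)$, and a D step in $j$ leaves $1+b_j\ge\gamma^2V_{j-1}$. These two kinds of steps alternate, and the entries of a state do not change while the algorithm is elsewhere.

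Taking $j=s+1$ gives the first claim. Taking $j=s$ shows that $1+b_s$ after a D step is at least $\gamma^4$ times the value of $1+V_s$ after the preceding D step in $s$. An S step multiplies $1+b_s$ by at least γ. The second claim follows. ∎

We draw the randomness in advance, using the stack representation of a random walk (see [11]). Each state has two infinite words $A_s$ and $B_s$, and all letters are independent. A step in $s$ takes its type from the next unread letter of $A_s$ if $f_1$ is preferred, and of $B_s$ otherwise. With $q=(1-\delta)(1-p)$, the letter probabilities are:

| | U | F | D | S |
|---|---|---|---|---|
| $A_s$ | $(1-\delta)p$ | $q$ | $\delta(1-p)$ | $\delta p$ |
| $B_s$ | $\delta p$ | $\delta(1-p)$ | $q$ | $(1-\delta)p$ |

We only consider states with $1\le d\le d^*$, where $d^*=\kappa N\sqrt{\varepsilon L}$. By (2), $L\le d^*<N/2$. For such a state define
$$\pi=\max(p,\theta),\qquad g=\left\lfloor\min\left(\frac1{4\theta},\frac L{100\pi}\right)\right\rfloor,\qquad\rho=\frac{\varepsilon}{32\pi}.$$
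From (2) we get $\delta\le\theta\le\pi\le\min(\theta d,\kappa\sqrt{\varepsilon L})$. Therefore $q\ge1-2\pi\ge e^{-3\pi}$, and
$$g\ge\min\left(\frac1{8\theta},\frac L{200\pi}\right)\ge\frac1{8\pi},\qquad q^{7g}\ge\varepsilon^{1/4}\ge\rho.\tag{3}$$

**Definition 1.** *A **pattern** is a block of consecutive letters of $A_s$ of the form*
$$\mathrm U\,\mathrm F^j\,\mathrm D\;w\;\mathrm D\;w'\;\mathrm F^{6g+1},$$
*where $0\le j<g$ and $w,w'$ are arbitrary, possibly empty, words. It is **clean** if it is read completely and no U or F is read from $B_s$ in the meantime.*

**Lemma 3.** *Let $x$ and $x'$ be the values of $a_s$ just after the first and the last U of a clean pattern. Then either $x'\ge\gamma^{-g}x$, or at least $g/16$ steps in $s$ use $f_0$ while the pattern is read.*

*Proof:* During the pattern, only its own letters U and F change $a_s$. Each F is read when $V_s=a_s$, so it multiplies $a_s$ by $1-\alpha\theta\in[\gamma,\sqrt\gamma]$. At the first D we thus have $a_s\ge v$, where $v=x\gamma^g\ge\gamma^{g+1}\ge1/2$.

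Suppose $x'<\gamma^{-g}x$. When the last letter is about to be read, $f_1$ is preferred, so
$$b_s\le a_s\le x'\gamma^{3g}\le v\gamma^g.$$
Let $z$ be the number of $f_0$-steps in $s$ during the pattern. By Lemma 2,
$$1-4z\theta\le\gamma^{4z}\le\frac{1+v\gamma^g}{1+v}\le1-\frac{1-\gamma^g}3\le1-\frac{\theta g}4.$$
The last inequality uses $\theta g\le1/4$. Hence $z\ge g/16$. ∎

Next we compare the numbers of crossings of neighbouring edges, as is customary for one-dimensional walks [12].

**Lemma 4.** *Let $M\ge d^2/(2500\,\theta)$ be an integer. There is an event of probability at least $1-\varepsilon^d$, depending only on $A_s$ and $B_s$, on which*
$$u_s\ge M\ \Longrightarrow\ u_{s-1}>2M.\tag{4}$$

*Proof:* Put $m=M\rho/100$. From (2) and (3),
$$\rho g\ge\frac1{6400\kappa^2},\qquad M\rho\ge\frac{d\varepsilon}{80000\,\theta^2}\ge10^5dL,\qquad g\ge\frac1{8\theta d}.$$
Consequently,
$$m\ge1000\,dL,\qquad mg\ge\max(10^4M,\ 100L/\theta).\tag{5}$$
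The event consists of the following conditions:

1. $A_s$ contains at least $2m$ disjoint patterns before its $\lceil M/2\rceil$-th U.
2. $A_s$ contains at most $M$ letters S before its $M$-th U.
3. The first $4M$ letters of $B_s$ include at least $2M$ letters D.
4. The first $4M$ letters of $B_s$ include at most $m$ letters from $\{\mathrm U,\mathrm F\}$.

*The probability.* Cut $A_s$ in front of every U. The segments starting with U are independent and identically distributed. Call a segment *short* if it begins with $\mathrm{UF}^j\mathrm D$ for some $j<g$, and *long* if it begins with $\mathrm{UF}^{6g+1}$.

By (3), a segment is long with probability at least ρ. It is short with probability $\delta(1-p)\sum_{j<g}q^j$. This is also at least ρ, because $q^j\ge3/4$ for $j<1/(8\pi)$.

Scan the first $\lceil M/2\rceil-1\ge M/4$ segments, waiting cyclically for a short, a short and a long one. Each completed cycle yields a pattern. Given the earlier segments, each segment has the awaited kind with probability at least ρ. By the Chernoff bound there are at least $M\rho/8$ hits, except with probability $e^{-M\rho/32}$. They give at least $\lfloor M\rho/24\rfloor\ge2m$ patterns.

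If condition 2 fails, at least $M$ of the first $2M$ letters from $\{\mathrm U,\mathrm S\}$ are S. This has probability at most $(4\delta)^M$. Condition 3 fails with probability at most $e^{-M/2}$ by Hoeffding's inequality, as $q\ge3/4$. Condition 4 fails with probability at most $(4e\delta M/m)^m=(6400e\pi)^m$. Each of the four bounds is at most $e^{-m}$, and $4e^{-m}\le\varepsilon^d$ by (5).

*The implication.* Suppose that the conditions hold and $u_s\ge M$, but fewer than $2M$ steps of type D are made in $s$. Then fewer than $4M$ letters of $B_s$ are ever read.

Consider the run up to the $M$-th U step in $s$. At least $M-m\ge M/2$ of these U steps come from $A_s$. So at least $2m$ disjoint patterns have been read, and at least $m$ of them are clean.

In this part of the run, state $s$ has fewer than $2M$ steps D, fewer than $4M$ steps S from $B_s$, and at most $M$ steps S from $A_s$. Hence at most $7M/(g/16)=112M/g$ of the clean patterns satisfy the second alternative of Lemma 3.

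If $n$ of them satisfy the first alternative, Lemma 2 gives
$$1/\theta\ge x_M\ge\gamma^{4M-ng}.$$
Since $\ln(1/\theta)\le L$, we get $ng\le4M+L/\theta$. Altogether $mg\le116M+L/\theta$, which contradicts (5). ∎

*Proof of Theorem 1:* For the first claim, we start the doubling by prescribing a few letters.

With probability at least $\varepsilon/4$, both words of state $N-1$ begin with D. Then $u_{N-2}\ge2$.

In state $s=N-2$, require that the first U of $A_s$ is followed by $\mathrm{DDF}^{6g+1}$, and that $B_s$ begins with $\mathrm D^g$. By (3), this has probability at least $\varepsilon^{5/2}/8$. If these $g$ letters of $B_s$ are all read, then $u_{N-3}\ge g$. Otherwise the first two U steps in $s$ come from $A_s$, so the prescribed pattern is clean. It has $x'=x$, and all $f_0$-steps in $s$ during it have type D, so Lemma 3 applies. In both cases
$$u_{N-3}\ge g/16\ge1/(256\,\theta).$$

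For $3\le d\le d^*$, apply Lemma 4 with $M_d=2^{d-3}\lceil1/(256\theta)\rceil$. This is allowed because $2^{d-3}\ge d^2/9$. The corresponding events are independent of the prescribed letters, and all hold with probability at least $1/2$. On them, $T\ge2M_{\lfloor d^*\rfloor}\ge2^{d^*}$. The total probability is at least $\varepsilon^{7/2}/64\ge\varepsilon^4$.

For the second claim, use $M_d=2^{d-1}$ for all $d\ge1$. First let $d\le\varepsilon N/64$. Whatever the history, a step in $s$ has type U with probability at most $p$, and type D with probability at least $\varepsilon/4$. So each exit from $s$ is upwards with conditional probability at most $4d/(\varepsilon N)$.

If (4) fails, at least $M_d$ of the first $3M_d$ exits are upwards. This has probability at most $(32d/(\varepsilon N))^{M_d}$. The base is at most $1/2$, so these bounds sum to $O(1/(\varepsilon N))$.

For $d>\varepsilon N/64\ge2L$ we have $1/\theta\le e^{3d/8}$, and so $M_d\ge d^2/(2500\theta)$. Lemma 4 applies, and its failure probabilities also sum to $O(1/(\varepsilon N))$.

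If (4) holds for all $d\le d^*$, the run contains at least $2^{\lfloor d^*\rfloor}$ steps of each of the types U and D. Thus $T\ge2^{d^*}$. ∎

**Corollary 5.** *If $\varepsilon=\omega(\log N/N^2)$, there are parameters $\alpha(N),\gamma(N)$ for which $E[T]$ is superpolynomial.*

*Proof:* For $\varepsilon>\varepsilon_0$, use (1) and the optimality of the ideal agent [10, Theorem 5]. Otherwise take $\alpha=\gamma=1-\kappa\sqrt{\varepsilon/L}$. For large $N$ we have $L\le2\ln N$, so (2) holds and $\varepsilon^4\ge N^{-8}$. Since $\varepsilon L$ increases with ε on $(0,\varepsilon_0]$, we also have $N\sqrt{\varepsilon L}=\omega(\log N)$. Theorem 1 gives the claim. ∎

### C. An Upper Bound for Any Learning Parameters

We now show that the power $N^{-2}$ in Corollary 5 cannot be improved.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for all $\alpha,\gamma\in(0,1)$.*

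1. *If $\varepsilon\le c/(N^2\ln N)$, then $E[T]=O(N\log N)$.*
2. *For every ε, we have $E[T]\le2\ell e^{\varepsilon\ell}$ with $\ell=O(N\log^2N/(\alpha\theta))$.*

We compare the table with undiscounted reference values, and then charge every wrong move to a deviation.

Let $r_s$ and $y_s$ be initially zero. They change only in the following cases:

- A U step in $s$ sets $r_s\leftarrow(1-\alpha)r_s+\alpha(1+r_{s+1})$ and $y_s\leftarrow(1-\alpha)y_s$.
- An F step in $s$ sets $y_s\leftarrow y_s+\alpha$.

By induction, $r_s\le1+r_{s+1}$ and no $r_s$ ever decreases. In particular $r_s\le N-s$. Inspecting the four updates then gives $V_s\le r_s$.

**Definition 2.** *For $\Lambda\ge N$, the table is **Λ-accurate** if $1+r_s\le(1+\theta\Lambda)(1+a_s)$ for all $s$.*

The table is always $(N/\theta)$-accurate. The next lemma gives a bound that does not depend on θ. We write $k=1+\theta\Lambda$.

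**Lemma 7.** *Let $t\ge N$ and $\Lambda(t)=(3+8\alpha\ln t)N$. With probability at least $1-t^{-2}$, the table is $\Lambda(t)$-accurate after each of the first $t$ steps.*

*Proof:* Put $\Lambda=\Lambda(t)$. Suppose that $d(1+y_s)\le\Lambda$ holds in all states throughout these steps. We show by induction on time that
$$ka_s\ge r_s-\theta d(1+y_s)\quad\text{for all }s,\tag{6}$$
which implies accuracy. Primes denote values after a step.

In an F step, $a_s'\ge(1-\alpha\theta)a_s$. Since $r_s\le d$, we get $ka_s'\ge r_s-\theta d(1+y_s+\alpha)$, as required.

In a U step, accuracy gives $k(1+\gamma V_{s+1})\ge\gamma(1+r_{s+1})$. Since $1+r_{s+1}\le d$,
$$ka_s'\ge(1-\alpha)\bigl(r_s-\theta d(1+y_s)\bigr)+\alpha\gamma(1+r_{s+1})\ge r_s'-\theta d(1+y_s').$$
This proves (6).

It remains to bound $y_s$. The $f_1$-steps in $s$ are independent trials with success probability $p$. After any fixed number of trials, $y_s=\alpha\sum_{i\ge0}(1-\alpha)^iG_i$, where $G_0,G_1,\dots$ are the lengths of the failure runs read backwards. These lengths are jointly dominated by independent geometric variables, and hence by independent exponential variables of mean $1/p$. Therefore
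$$E\bigl[e^{py_s/(2\alpha)}\bigr]\le\prod_{i\ge0}\left(1-\tfrac12(1-\alpha)^i\right)^{-1}\le e^{1/\alpha}.$$
By Markov's inequality, $py_s>2+8\alpha\ln t$ has probability at most $t^{-4}$. A union bound over $N$ states and $t$ trials finishes the proof. ∎

For $1\le s\le N$, we say that *edge $s$ owns* the $f_1$-steps in $s-1$ and the $f_0$-steps in $s$. The U and D steps among these are its *crossings*. Edge 0 owns the $f_0$-steps in state 0 made after the first U step.

For a given interval of steps, let $n_s$ be the number of crossings of edge $s\ge1$, and let $n_0$ be the number of steps owned by edge 0. Let $J_s$ be the number of deviations owned by edge $s$.

**Lemma 8.** *Suppose the table is Λ-accurate before every step from the start of the run to the end of the interval. Then*
$$n_s\le12\Lambda J_s+K\quad\text{for all }s.$$
*Here $K=5$ if the interval starts the run, and $K=11+12\ln(1+2\theta\Lambda)/(\alpha\theta)$ in general.*

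*Proof:* Let $s\ge1$. Put $\sigma=\sqrt\gamma$, $P=\sigma a_{s-1}$ and $R=1+b_s$. Each crossing updates one of $P$ and $R$. Let $W$ be the value overwritten by the latest crossing, with $W=0$ before the first one. Define
$$\mu=\max(P,R,W),\qquad h=\max\left(1,\frac{1+r_s}k\right),\qquad\Phi=\max\left(0,\ln\frac\mu h\right).$$
Initially $\Phi=0$. Always $\mu\le1+r_s\le kh$, so $\Phi\le\ln k$. Steps not owned by the edge leave μ unchanged and cannot decrease $h$.

Call an owned step *irregular* if it is a deviating F or S step, or a crossing whose preceding crossing was a deviation. Call all other owned steps *regular*. There are three cases.

1) *An irregular step.* The updated entry becomes at most $(1-\alpha)\mu+\alpha(1+r_s)$. This is at most $(1+\alpha\theta\Lambda)\max(\mu,h)$. So Φ rises by at most $\min(\alpha\theta\Lambda,\ln k)$.

2) *A regular F or S step.* It multiplies a nonnegative Q-value by $1-\alpha\theta$, so μ does not increase.

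3) *A regular crossing.* A U crossing sets $P\leftarrow(1-\alpha)P+\alpha\sigma(1+\gamma V_s)$. At the preceding crossing $f_0$ was preferred in $s$, and $s$ has not been visited since. Hence $1+a_s\le W$, and $1+V_s\le\mu$. The last inequality also holds at the first crossing.

Similarly, a D crossing sets $R\leftarrow(1-\alpha)R+\alpha\sigma\cdot\sigma V_{s-1}$. Here $\sigma b_{s-1}\le W$, so $\sigma V_{s-1}\le\mu$.

In both directions the updated entry becomes at most $(1-\alpha+\alpha\sigma)\mu\le e^{-\alpha\theta/2}\mu$, and μ does not increase. Three crossings in a stretch without irregular steps renew all of $P$, $R$ and $W$. So they multiply μ by at most $e^{-\alpha\theta/2}$.

Consider such a stretch with $n\ge3$ crossings. Crossings number $n-2$ and $n-1$ are not deviations, since their successors are regular. One of them has type D, and just before it
$$\mu\ge1+b_s\ge1+a_s\ge h.$$
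Thus Φ falls during the stretch by at least $\frac{\alpha\theta}2\lfloor\frac{n-3}3\rfloor\ge\alpha\theta(n-5)/6$. The last bound is trivial for $n<3$.

If the interval has $I$ irregular steps, it has at most $I+1$ stretches, and
$$n_s\le I+5(I+1)+\frac6{\alpha\theta}\bigl(\Phi_{\rm start}+\text{total rise of }\Phi\bigr).$$
For an interval starting the run, $\Phi_{\rm start}=0$ and $I\le J_s$. In general $I\le J_s+1$, and we bound both $\Phi_{\rm start}$ and the one extra rise by $\ln k$. This gives the claim for $s\ge1$.

For edge 0, put $k'=1+2\theta\Lambda\ge k+\theta N$. Accuracy gives $k(1+\gamma V_1)\ge1+r_1-\theta N$, and hence $k'(1+\gamma V_1)\ge1+r_1$. State 0 has no F steps, so $k'a_0\ge r_0$ by induction.

After the first U step, use $\Phi=\ln\max(1,k'b_0/r_0)$. It starts at zero and never exceeds $\ln k'$. A deviating S step raises it by at most $2\alpha\theta\Lambda$. Any other S step requires $b_0\ge a_0\ge r_0/k'$ and multiplies $b_0$ by $1-\alpha\theta$. So $n$ such steps, with no deviating S step between them, lower Φ by at least $\alpha\theta(n-1)$. Therefore
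$$n_0\le1+2J_0+2\Lambda J_0+\Phi_{\rm start}/(\alpha\theta),$$
which is within the claimed bound. ∎

Let τ be the first time at which the optimum is found or the table is not Λ-accurate.

**Lemma 9.** *There is an integer $\ell=O\bigl(N\log N\cdot(1+\ln(1+2\theta\Lambda)/(\alpha\theta))\bigr)$ with the following properties.*

1. *If $12\varepsilon N\Lambda\le1$, then $E[\tau]=O(N\log N)$ and $\Pr[\tau>t]\le2^{-\lfloor t/\ell\rfloor}$.*
2. *For every ε, we have $\Pr[\tau>t]\le(1-e^{-\varepsilon\ell}/2)^{\lfloor t/\ell\rfloor}$.*

*Proof:* Fix a history in which τ has not occurred. Continue until τ or an arbitrary finite cutoff, and let $\bar t$ be the expected number of further steps.

Once the objective is chosen, a step owned by edge $s\ge1$ is a crossing with probability at least $1/w_s$, where $w_s=N/\min(s,N-s+1)$. Put $w_0=1$. Then $w_s\le N$ and $\sum_sw_s=O(N\log N)$. The only unowned steps precede the first U step, and their expected number is at most one. Also $\sum_sE[J_s]\le\delta\bar t$. By Lemma 8,
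$$\bar t\le1+\sum_sw_sE[n_s]\le O(KN\log N)+6\varepsilon N\Lambda\,\bar t.$$

If $12\varepsilon N\Lambda\le1$, then $\bar t=O(KN\log N)$, and the cutoff may be removed. The empty history gives the bound on $E[\tau]$. After any history, Markov's inequality shows that τ occurs within ℓ steps with probability at least $1/2$. This proves the first claim.

The same calculation applies if exploration is switched off after an arbitrary history. For any ε, the next ℓ steps contain no deviation with probability at least $(1-\delta)^\ell\ge e^{-\varepsilon\ell}$. This proves the second claim. ∎

*Proof of Theorem 6:* For the second claim take $\Lambda=N/\theta$, so that $\tau=T$, and use part 2 of Lemma 9.

For the first claim put $t_0=\lceil(N/\alpha)^{10}\rceil$. As $\alpha\ln(1/\alpha)\le1$, we have $\Lambda(t_0)=O(N\log N)$. So $12\varepsilon N\Lambda(t_0)\le1$ if $c$ is small. Lemmas 7 and 9 give
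$$E[\min(T,t_0)]\le O(N\log N)+t_0\cdot t_0^{-2}.$$

Now let $t\ge t_0$ and $\Lambda=\Lambda(t)$. Using $\ln(1+2\theta\Lambda)\le2\theta\Lambda$, we get
$$\ell=O\bigl(N^2\log N\,(1/\alpha+\ln t)\bigr)=O(t^{1/4}).$$
If $\alpha\ln t\le1$, then $\Lambda\le11N$, and part 1 of Lemma 9 applies. Otherwise $\ell=O(N^2\log N\ln t)$. Then $\varepsilon\ell\le\frac12\ln t$ for small $c$, and we apply part 2. In both cases
$$\Pr[T>t]\le t^{-2}+\Pr[\tau>t]\le t^{-2}+O\bigl(e^{-\Omega(t^{1/4})}\bigr).$$
These probabilities sum to $O(1)$ over $t\ge t_0$, which proves the claim. ∎

## IV. Discussion

### A. Scope of the Lower Bound

The parameters in Theorem 1 approach one as ε decreases. For a small constant ε they may be constants. In that case the base of the exponential is $1+\Omega(\sqrt{\varepsilon\log(1/\varepsilon)})$, compared with $1+\Theta(\varepsilon)$ in (1). The theorem does not cover fixed α and γ with $\varepsilon\to0$. Its constants were not optimized and are far from practical values.

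For $\varepsilon\ge128\ln N/N$, the bound describes almost all runs. Near $\varepsilon=N^{-2}$, most runs contain no deviation at all, and the large expectation comes from rare runs.

### B. Is the Square Root Optimal?

For our example it is. Let $\varepsilon=N^{-\beta}$ with fixed $0<\beta<2$, and let $\alpha=\gamma=1-\kappa\sqrt{\varepsilon/L}$. Theorem 1 and the second part of Theorem 6 give
$$\ln E[T]=N^{1-\beta/2+o(1)},$$
whereas $\ln E[T_{\rm ideal}]=O(N^{1-\beta}+\log N)$.

We have not proved that other parameters cannot be still worse in this range. The exact position of the threshold between $1/(N^2\log N)$ and $\log N/N^2$ also remains open.

## V. Conclusion

We obtained the following results for RLS with ε-greedy Q-learning on OneMax with the obstructive ZeroMax objective:

- For sufficiently small ε, $\alpha\ge\gamma$ and γ satisfying (2), the expected running time is at least $\varepsilon^4\,2^{\Omega(N\sqrt{\varepsilon\log(1/\varepsilon)})}$.
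- For $\varepsilon=\omega(\log N/N^2)$, some learning parameters make the expected running time superpolynomial.
- For $\varepsilon\le c/(N^2\ln N)$, all learning parameters give expected running time $O(N\log N)$.

Thus an exploration rate that is safe for all learning parameters has to be smaller, by a factor of about $N$, than the rate which the ideal agent tolerates.
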